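# The Onsager Correction of Conjugate Gradient at Arbitrary Depth and Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conjugate Gradient Vector Approximate Message Passing (CG-VAMP) replaces the LMMSE step of VAMP by $i$ iterations of CG, followed by an Onsager correction. Skuratovs and Davies computed this correction from the CG run alone, and proved consistency when $i$ and the limiting spectrum are fixed. We ask how accurately a CG run determines its own correction when neither is fixed. For $M$ measurements of an $N$-dimensional signal, the minimax root mean squared error over all matrices and all $i$ is $(1+o(1))\frac{\log M}{8}\frac{\sqrt{2M}}{N}$. The known estimator is exactly unbiased at every size, but its worst-case error is of order $i/\sqrt N$. A parameter-free clipping makes it minimax optimal, including the constant. The key step is a new sharp inequality between the error of CG and its Ritz values. Finally, we prove that the corrected CG-VAMP has Gaussian errors and tracks their variance for any $o(N)$ adaptively chosen inner iterations, with no assumption on the singular values or the noise level.

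## I. Introduction

We study the recovery of a signal $x\in\mathbb R^N$ from
$$y=Ax+w,\qquad w\sim\mathcal N(0,v_wI_M), \tag{1}$$
where $A\in\mathbb R^{M\times N}$, $v_w>0$, and $\delta=M/N\in(0,1]$ is fixed. When the right singular vectors of $A$ are Haar distributed, orthogonal/vector approximate message passing [2]–[4] reduces (1) to a sequence of Gaussian denoising problems. Each iteration, however, solves a linear system of dimension $M$.

Takeuchi and Wen [5] proposed to solve this system approximately by CG. The Gaussian property survives provided that the CG output is rescaled by the right scalar, the *Onsager correction*. Their formula for it involves high spectral moments of $AA^T$, which makes it unstable in practice. Skuratovs and Davies [1] then found a scalar recursion that produces the correction from the CG run itself. It needs no spectral information and no further products with $A$.

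The guarantees in [1], [5] and in the later work [6] let $N\to\infty$ with a fixed number $i$ of CG iterations and a fixed, compactly supported limiting spectrum. CG then acts as a deterministic polynomial. Yet the method is meant for badly conditioned systems, where $i$ is large and the CG polynomial can depend strongly on the data. Finite-sample results for VAMP [7] concern Lipschitz updates and do not cover this regime. The recent analysis [8] concerns a different difficulty, namely rounding errors in the corrections of the warm-started algorithm. This leads to the following question.

*How accurately does a CG run determine its own Onsager correction, for an arbitrary matrix and an arbitrary number of iterations?*

First, we compute the error of the estimator of [1] exactly. It is governed by one observable *gain*, a multiple of the sum of the reciprocal Ritz values (Theorem 1).

Second, we prove that the gain is at most logarithmic in the accuracy that CG has reached, whatever the condition number (Theorem 2). This accounts for the stability reported in [1].

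Third, we use this inequality to clip the estimator, and obtain one error bound for all matrices and all depths (Theorem 3). No function of the CG run has an asymptotically smaller worst-case error (Theorem 4).

Lastly, we prove the Gaussian error property of the resulting CG-VAMP without a limiting spectrum, a bound on $\|A\|$, or a bound on the condition number (Theorem 5).

Several of our tools are classical. The CG identities come from [9]. Nemirovskii [10] and Hanke [11] used the sum of reciprocal Ritz values as a regularization parameter. Their argument gives a form of Theorem 2 with exponent $2$ in place of the sharp $4$. We obtain the sharp exponent from the extremal function of Hardy's inequality [12]. Computable enclosures of the CG error go back to the quadrature bounds described in [13]. Our lower bound uses moment matching and Chebyshev alternation, as in [14], [15]. The conditioning argument for Theorem 5 is that of [3], [4].

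### A. Notations

We write $\|a\|_W^2=a^TWa$, $\log_+=\max(\log,0)$ and $\Phi=AA^T$. Logarithms are natural. The letter $t$ counts outer iterations and $i$ counts CG iterations. Arithmetic is exact throughout.

## II. CG-VAMP and its correction

### A. The CG algorithm

Let $W\succeq v_wI$ be symmetric, let $z\ne0$, and put $u=W^{-1}z$. From $\mu_0=0$ and $r_0=p_0=z$, CG computes
$$a_k=\frac{\|r_k\|^2}{p_k^TWp_k},\qquad \mu_{k+1}=\mu_k+a_kp_k,\qquad r_{k+1}=r_k-a_kWp_k,$$
$$b_k=\frac{\|r_{k+1}\|^2}{\|r_k\|^2},\qquad p_{k+1}=r_{k+1}+b_kp_k .$$
It reaches $\mu_n=u$ at some first index $n\le M$. For $i>n$ we freeze all quantities at their values for $i=n$.

Let $E_k=\|u-\mu_k\|_W^2$, so that $E_0=z^TW^{-1}z$. We use the following standard facts [9], [13].

- **(F1)** The residuals $r_k$ are orthogonal, and the directions $p_k$ are $W$-orthogonal.
- **(F2)** $E_k-E_{k+1}=a_k\|r_k\|^2$ and $z^T\mu_k=\|\mu_k\|_W^2=E_0-E_k$.
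- **(F3)** For $i\le n$ we have $r_i=\rho_i(W)z$, where $\rho_i(\lambda)=\prod_{j=1}^i(1-\lambda/\theta_{i,j})$. This polynomial minimizes $z^TW^{-1}\rho(W)^2z$ subject to $\deg\rho\le i$ and $\rho(0)=1$. The Ritz values $\theta_{i,j}$ lie in $[v_w,\|W\|]$, and those of consecutive iterations interlace.

### B. The outer loop

Start from $x_{B\to A}^0=0$ and an estimate $\hat v_{B\to A}^0$ of $\|x\|^2/N$. At iteration $t$, Block A runs $i_t$ steps of CG with
$$z=y-Ax^t_{B\to A},\qquad W=v_wI+\hat v^t_{B\to A}\Phi .$$
Given the output $\mu$ and a correction $\hat\gamma_A^t$, it sets
$$x^t_{A\to B}=x^t_{B\to A}-\frac{A^T\mu}{\hat\gamma_A^t},\qquad \hat v^t_{A\to B}=\frac{\|x^t_{A\to B}-x^t_{B\to A}\|^2}{N}-\hat v^t_{B\to A}. \tag{2}$$
Block B evaluates a denoiser $g_B$ and its normalized divergence $\hat\gamma_B^{t+1}=N^{-1}\nabla\cdot g_B$ at $(x^t_{A\to B},\hat v^t_{A\to B})$. It then sets
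$$x^{t+1}_{B\to A}=\frac{g_B(x^t_{A\to B},\hat v^t_{A\to B})-\hat\gamma_B^{t+1}x^t_{A\to B}}{1-\hat\gamma_B^{t+1}},\qquad \hat v^{t+1}_{B\to A}=\frac{\|x^{t+1}_{B\to A}-x^t_{A\to B}\|^2}{N}-\hat v^t_{A\to B}. \tag{3}$$
The variance update in (2) is taken from [1]. We use it in (3) as well, since it does not involve the spectrum.

### C. The estimator of Skuratovs and Davies

Consider one call of Block A. Let $q=x_{B\to A}-x$ be the input error and $v$ its variance, so that $z=w-Aq$. The correction that decorrelates the output error from $q$ is
$$\gamma_A=\frac{q^TA^T\mu_i}{Nv}=\frac{\nu_i-s_i}{v},\qquad \nu_i=\frac{w^T\mu_i}{N},\qquad s_i=\frac{z^T\mu_i}{N}. \tag{4}$$
Only $\nu_i$ is unobserved, so we measure the accuracy of a correction by the error in $\nu_i$. The estimator of [1, Theorem 1], indexed as in the recursion of its proof, is
$$\hat\nu_i=\sum_{k<i}a_k\eta_k,\qquad \eta_0=\delta v_w,\qquad \eta_{k+1}=v_w(\delta-s_{k+1})+b_k\eta_k . \tag{5}$$

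In Sections III and IV we study this estimation problem in the model that underlies the LMMSE step.

**Gaussian model.** The matrix $A$ is deterministic and arbitrary. The vectors $q\sim\mathcal N(0,vI_N)$ and $w$ are independent, $z=w-Aq$, and $W=v_wI+v\Phi$ with $v>0$.

In this model $z\sim\mathcal N(0,W)$ and $\mathbb E[w\mid z]=v_wu$. Hence the conditional mean of $\nu_i$ is
$$\bar\nu_i=\frac{v_wu^T\mu_i}{N}.$$
It cannot be evaluated, because it involves the exact solution $u$. Section V returns to the full algorithm and does not assume the Gaussian model.

## III. Finite-size behaviour of the correction

### A. The exact error

Define the *gain* of the run by
$$L_i=v_w\sum_{k<i}a_k\pi_k,\qquad \pi_0=1,\qquad \pi_{k+1}=1+b_k\pi_k . \tag{6}$$
The number $\pi_k$ is the value at $0$ of the polynomial that maps $z$ to $p_k$. Hence $L_i=-v_w\rho_i'(0)$, and (F3) gives, for $1\le i\le n$,
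$$L_i=\sum_{j=1}^i\frac{v_w}{\theta_{i,j}},\qquad \frac{v_w}{\|W\|}\,i\le L_i\le i,\qquad L_i\le L_{i-1}+1. \tag{7}$$

**Theorem 1.** *For every $W\succeq v_wI$, $z\ne 0$ and $i$,*
$$\bar\nu_i=\frac{v_w\|\mu_i\|^2}{N}+L_i\frac{E_i}{N},\qquad \hat\nu_i=\frac{v_w\|\mu_i\|^2}{N}+L_i(\delta-s_i),\qquad \hat\nu_i-\bar\nu_i=L_i\,\frac{M-E_0}{N}. \tag{8}$$
*In the Gaussian model, $E_0\sim\chi^2_M$ is independent of $(L_i)_i$. Moreover $\mathbb E(\hat\nu_i-\nu_i)=0$, and*
$$2M\,\mathbb EL_i^2\le N^2\,\mathbb E(\hat\nu_i-\nu_i)^2\le 2M\,\mathbb EL_i^2+M, \tag{9}$$
$$\mathbb E\max_i(\nu_i-\bar\nu_i)^2\le 4M/N^2. \tag{10}$$

*Proof.* See Appendix A.

Thus (5), although derived as a limit, is unbiased at every finite size. By (7) and (9), it is consistent for every sequence of matrices when $i=o(\sqrt N)$.

This range is sharp. Suppose that $\|W\|/v_w$ is bounded and $W$ has at least $i$ distinct eigenvalues. Then the root mean squared error is of exact order $i/\sqrt N$.

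### B. A sharp bound on the gain

The bound $L_i\le i$ is very pessimistic for an ill-conditioned system. The next theorem shows that the gain can become large only after CG has converged.

**Theorem 2.** *For every $W\succeq v_wI$, every $z$, and every $i$ with $E_i>0$,*
$$L_i\le\frac12+\frac14\log_+\frac{E_0-E_i}{E_i}. \tag{11}$$
*Consequently, whenever $L_i>\frac12$,*
$$E_i/N\le s_i\,e^{2-4L_i}. \tag{12}$$

*Proof.* See Appendix B.

Let $0<\epsilon<1$, and stop CG at any random index $I$ no later than the first $i$ with $\|u-\mu_i\|_W\le\epsilon\|u\|_W$. By (7) and (11), $L_I\le\frac32+\frac12\log\frac1\epsilon$. In the Gaussian model, (8) and (10) then give
$$\big(\mathbb E(\hat\nu_I-\nu_I)^2\big)^{1/2}\le\Big(3+\frac12\log\frac1\epsilon\Big)\frac{\sqrt{2M}}{N}. \tag{13}$$
Neither the condition number nor the number of iterations appears in this bound.

## IV. An optimal correction

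### A. The clipped estimator

By (8), the estimator (5) replaces the unknown CG error $E_i/N$ by $\delta-s_i$. This substitute is off by $(M-E_0)/N$ at every iteration, even when $E_i$ has become negligible. Theorem 2 supplies a computable interval that contains $E_i/N$, so we project onto it:
$$U_i=\begin{cases}\infty,&L_i\le\frac12,\\ s_ie^{2-4L_i},&L_i>\frac12,\end{cases}\qquad \tilde\nu_i=\frac{v_w\|\mu_i\|^2}{N}+L_i\min\big\{\max(\delta-s_i,0),\,U_i\big\}. \tag{14}$$
This costs two inner products and the scalar recursion (6). It has no tuning parameter.

**Theorem 3.** *Let $D=|E_0-M|$. For every $W\succeq v_wI$ and $z\neq0$,*
$$\max_i|\tilde\nu_i-\bar\nu_i|\le\frac DN\Big(\frac12+\frac14\log\Big(1+\frac MD\Big)\Big), \tag{15}$$
*where the right side is $0$ if $D=0$. In the Gaussian model, for every $A$, $M$ and $N$,*
$$\Big(\mathbb E\max_i(\tilde\nu_i-\nu_i)^2\Big)^{1/2}\le\Big(\frac{\log M}{8}+3\Big)\frac{\sqrt{2M}}{N}. \tag{16}$$

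*Proof.* See Appendix B.

The maximum in (16) is inside the expectation. The bound therefore covers every stopping rule, including the adaptive rules of [1]. At the problem size used there, $M\approx5\cdot10^4$, the term $(\log M)/8$ is about $1.4$.

Clipping also protects against wrong variances. Suppose that both variances supplied to Block A are too large by a factor $1+\epsilon$. Then $L_i$ is unchanged and $\bar\nu_i$ is still the conditional mean, but $E_0\sim\chi_M^2/(1+\epsilon)$. By (8), the estimator (5) has bias $\frac{\delta\epsilon}{1+\epsilon}\mathbb EL_i$, which grows linearly with the depth. By (15), the error of (14) is $O(\epsilon\log\frac1\epsilon)+o_P(1)$ for small $\epsilon$, at all depths.

### B. A matching lower bound

Everything computed in $i$ iterations of CG is a function of $z,Wz,\dots,W^iz$. Call $T=(T_i)_i$ a *run estimator* if each $T_i$ is a measurable function of these vectors. It may depend on $M,N,v_w,v$, but receives no other information about $A$. In the Gaussian model, define
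$$R_N=\inf_T\ \sup_{A\in\mathbb R^{M\times N}}\ \max_{i\le M}\ \big(\mathbb E(T_i-\nu_i)^2\big)^{1/2}.$$

**Theorem 4.** *As $N\to\infty$,*
$$R_N=(1+o(1))\,\frac{\log M}{8}\cdot\frac{\sqrt{2M}}{N}.$$
*In particular, the estimator (14) is asymptotically minimax.*

*Proof.* See Appendix C.

By (10), an estimator that knows $u$ has error $O(N^{-1/2})$. The logarithmic factor is thus the price of seeing only the CG run.

Theorem 4 also shows that the exponent $4$ in (12) is optimal. A bound $E_i\le CE_0e^{-cL_i}$ with $c>4$ could be used for clipping in the same way, and would give a constant smaller than $1/8$.

## V. CG-VAMP without spectral assumptions

We now run (2)–(3) with the correction $\hat\gamma_A^t=(\tilde\nu_{i_t}-s_{i_t})/\hat v^t_{B\to A}$. Fix a constant $K>1$.

**Assumption 1.** $A=USV^T$, where $V$ is Haar distributed and independent of $w$. The orthogonal matrix $U$, the singular values and $v_w>0$ are deterministic, and may vary arbitrarily with $N$. The signal is deterministic, $\|x\|^2\le KN$, and $\hat v^0_{B\to A}$ is a deterministic number with $\hat v^0_{B\to A}-\|x\|^2/N\to0$.

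**Assumption 2.** For $v\in[1/K,K]$, the map $g_B(\cdot,v)$ is continuously differentiable and $\|g_B(0,v)\|\le K\sqrt N$. Both $g_B(a,v)/\sqrt N$ and $\nabla\cdot g_B(a,v)/N$ are $K$-Lipschitz in $(a/\sqrt N,v)$. The denoiser need not be separable.

**Assumption 3.** Each $i_t$ is a function of the quantities computed so far, and is at most a deterministic $i_{\max}=o(N)$.

Call a run *regular up to $t$* if, for all indices $\tau\le t$, both variance estimates lie in $[1/K,K]$, and the denominators $|\hat\gamma_A^\tau|$ and $|1-\hat\gamma_B^\tau|$ are at least $1/K$. This event can be checked while the algorithm runs.

A sequence of functions $\varphi:\mathbb R^N\to\mathbb R$ is *uniformly pseudo-Lipschitz* if, for some constant $C$,
$$|\varphi(a)-\varphi(a')|\le C\Big(1+\frac{\|a\|+\|a'\|}{\sqrt N}\Big)\frac{\|a-a'\|}{\sqrt N}.$$

**Theorem 5.** *Let Assumptions 1–3 hold and fix $t$. Let $\varphi$ be uniformly pseudo-Lipschitz, and put $\bar\varphi(v)=\mathbb E\varphi(x+\sqrt vZ)$ with $Z\sim\mathcal N(0,I_N)$. Then each of*
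$$\varphi(x^t_{A\to B})-\bar\varphi(\hat v^t_{A\to B}),\qquad \frac{\|x^t_{A\to B}-x\|^2}{N}-\hat v^t_{A\to B},\qquad \frac{\|x^t_{B\to A}-x\|^2}{N}-\hat v^t_{B\to A},$$
*multiplied by the indicator that the run is regular up to $t$, tends to zero in probability.*

*The same holds with the estimator (5) if the gains $L_{i_\tau}$, $\tau\le t$, are bounded in probability. This is the case when CG is stopped as in (13) with a fixed $\epsilon$.*

*Proof.* See Appendices D and E.

In this generality the variance has to be read from the data, because no deterministic state evolution exists. For example, take $S_{11}^2=\sqrt N$, all other singular values equal to $1$, fixed $v_w$, $\|x\|^2=N$ and $i_0=1$. Then $x^0_{A\to B}=(1+o_P(1))A^Ty/\delta$. Its mean squared error converges in distribution to the random variable $(v_w+1-\delta)/\delta+\chi_1^2/\delta^2$.

## VI. Conclusions

A CG run determines its Onsager correction to within $\frac{\log M}{8}\frac{\sqrt{2M}}{N}$ in the worst case, and asymptotically no better. A clipped form of the recursion of [1] attains this accuracy for all matrices and all depths. With it, CG-VAMP keeps its Gaussian errors for arbitrary singular values.

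The lower bound does not apply to estimators that use spectral information or additional products with $A$. Theorem 5 does not cover depths proportional to $N$, although Theorems 1–4 do. Extensions to warm-started CG and to finite precision remain open.

## Appendix A

We prove Theorem 1. We may assume $i\le n$. Dividing the recursions for $p_{k+1}$ and $\pi_{k+1}$ by $\|r_{k+1}\|^2$ gives, for $k<n$,
$$\frac{p_k}{\|r_k\|^2}=\sum_{j\le k}\frac{r_j}{\|r_j\|^2},\qquad \frac{\pi_k}{\|r_k\|^2}=\sum_{j\le k}\frac1{\|r_j\|^2}. \tag{17}$$
Multiply by $a_k\|r_k\|^2=E_k-E_{k+1}$ and sum over $k<i$:
$$\mu_i=\sum_{j<i}(E_j-E_i)\frac{r_j}{\|r_j\|^2},\qquad L_i=v_w\sum_{j<i}\frac{E_j-E_i}{\|r_j\|^2}. \tag{18}$$
The case $i=n$ gives $u=\sum_{j<n}E_jr_j/\|r_j\|^2$. Orthogonality of the residuals now yields $v_w(u-\mu_i)^T\mu_i=L_iE_i$. This is the first identity in (8).

Since $u^Tr_k=E_0-z^T\mu_k$, the numbers $\bar\eta_k=v_wu^Tp_k/N$ satisfy the recursion in (5) with $E_0/N$ in place of $\delta$. Therefore $\eta_k-\bar\eta_k=v_w(\delta-E_0/N)\pi_k$. Multiplying by $a_k$ and summing gives the third identity in (8). The second follows from the other two and (F2).

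In the Gaussian model, $W^{-1/2}z$ is standard Gaussian. Its squared norm $E_0$ is independent of its direction. The CG coefficients are unchanged when $z$ is rescaled, so $(L_i)_i$ depends only on that direction.

Write $w=v_wu+\zeta$. Then $\zeta$ is centered Gaussian and independent of $z$, with covariance
$$\Sigma=v_wI-v_w^2W^{-1}\preceq W.$$
By (8),
$$N(\hat\nu_i-\nu_i)=L_i(M-E_0)-\zeta^T\mu_i .$$
The two terms are centered and uncorrelated. The first has second moment $2M\,\mathbb EL_i^2$. The second has second moment at most $\mathbb E\|\mu_i\|_W^2\le M$. This proves unbiasedness and (9).

Finally, condition on $z$ and take an independent $\zeta'\sim\mathcal N(0,W-\Sigma)$. By (F1), the process $(\zeta+\zeta')^T\mu_i$ has independent centered increments, with total variance $E_0$. Jensen's inequality over $\zeta'$ and Doob's maximal inequality give
$$\mathbb E\big[\max_i(\zeta^T\mu_i)^2\mid z\big]\le4E_0.$$
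Taking expectations proves (10). ∎

## Appendix B

### Proving Theorem 2

Let $f$ be absolutely continuous on $[0,E_0]$, with $f(0)=0$. By (17) and $E_n=0$, we can write one vector in two ways:
$$\xi=\sum_{k<n}\big(f(E_k)-f(E_{k+1})\big)\frac{p_k}{\|r_k\|^2}=\sum_{j<n}f(E_j)\frac{r_j}{\|r_j\|^2}.$$
Compute $\|\xi\|_W^2$ from the first expression and $\|\xi\|^2$ from the second. Since $v_w\|\xi\|^2\le\|\xi\|_W^2$, facts (F1) and (F2) and the Cauchy–Schwarz inequality give
$$v_w\sum_{j<n}\frac{f(E_j)^2}{\|r_j\|^2}\le\sum_{k<n}\frac{\big(f(E_k)-f(E_{k+1})\big)^2}{E_k-E_{k+1}}\le\int_0^{E_0}f'(s)^2\,ds. \tag{19}$$
Choose
$$f(s)=\begin{cases}s/(2\sqrt{E_i}),&s\le2E_i,\\ \sqrt{s-E_i},&s\ge2E_i.\end{cases}$$
Then $f(s)^2\ge s-E_i$ for all $s$, so by (18) the left side of (19) is at least $L_i$.

On the right side, the range $s\le2E_i$ contributes at most $\frac12$. The remaining range contributes $\frac14\log_+\big((E_0-E_i)/E_i\big)$. This proves (11).

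Since $E_0-E_i=Ns_i$, inequality (12) follows when $E_i>0$. It is trivial when $E_i=0$. ∎

### Proving Theorem 3

By Theorem 2, $E_i/N\in[0,U_i]$. By (F2), $|\delta-s_i-E_i/N|=D/N$. Projection onto $[0,U_i]$ does not increase the distance to $E_i/N$, so
$$|\tilde\nu_i-\bar\nu_i|\le L_i\min\{D/N,\,U_i\}.$$
Assume $D>0$, and let $L_*=\frac12+\frac14\log(1+M/D)$. If $L_i\le L_*$, the error is at most $L_*D/N$.

If $L_i>L_*$, we use $Ns_i\le E_0\le M+D$ and the fact that $Le^{-4L}$ decreases for $L\ge\frac14$:
$$L_iU_i\le L_*e^{2-4L_*}\frac{M+D}{N}=L_*\frac DN.$$
This proves (15).

In the Gaussian model, $\mathbb ED^2=\sigma^2$ with $\sigma=\sqrt{2M}$. The function $D\mapsto D\log(1+M/D)$ is concave, and its tangent at $\sigma$ gives
$$D\log(1+M/D)\le D\log(1+M/\sigma)+\sigma .$$
Also $\log(1+M/\sigma)\le\frac12\log M+1$. Hence the right side of (15) has $L^2$ norm at most $(\frac18\log M+1)\sigma/N$. By (10), replacing $\bar\nu_i$ by $\nu_i$ adds at most $\sqrt2\,\sigma/N$. This proves (16). ∎

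## Appendix C

We prove Theorem 4. The upper bound is (16).

For the lower bound, rescale so that $v_w=1$. This leaves $\nu_i$ unchanged. Since $M\le N$, every $W\succeq I$ has the form $I+vAA^T$. It therefore suffices to construct a random $W$ for which every run estimator has large average risk. We fix the eigenvalues and randomize their multiplicities, so that the CG run reveals almost nothing about $E_0$.

*Step 1: the eigenvalues.* Fix $\kappa>1$ and $\epsilon\in(0,\frac12)$. For $\lambda<1$, let
$$\psi(\lambda)=\operatorname{arccosh}\frac{\kappa+1-2\lambda}{\kappa-1},\qquad\text{so that}\qquad \psi'(\lambda)=-\frac1{\sqrt{(1-\lambda)(\kappa-\lambda)}} .$$
Set
$$i=\Big\lfloor\frac{(\frac12-\epsilon)\log M}{2\psi(0)}\Big\rfloor,\qquad d=2i+2 .$$
Let $\lambda_1<\dots<\lambda_d$ be the extremal points of the Chebyshev polynomial of degree $d-1$ on $[1,\kappa]$. Let $\ell_k$ be the value at $0$ of the $k$-th Lagrange basis polynomial for these nodes. Interpolating the monomials gives
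$$\sum_k\ell_k=1,\qquad \sum_k\ell_k\lambda_k^j=0\quad(1\le j\le d-1). \tag{20}$$
The signs of the $\ell_k$ alternate, so interpolating the Chebyshev polynomial gives
$$\sum_k|\ell_k|=\cosh\big((d-1)\psi(0)\big)=O(M^{1/2-\epsilon}). \tag{21}$$

*Step 2: the multiplicities.* Let $\beta=0$ for even $M$ and $\beta=\frac12$ for odd $M$. Put $\alpha=(1+\beta,1,\dots,1)\in\mathbb R^d$. Draw
$$\omega\sim\mathrm{Dirichlet}(\alpha),\qquad (c_k)\sim\mathrm{Multinomial}(M/2-d-\beta,\ \omega),$$
and set $M_k=2(\alpha_k+c_k)$. These are positive integers with sum $M$. Let $W$ have the eigenvalue $\lambda_k$ with multiplicity $M_k$, and independent Haar eigenvectors.

Let $Y_k$ be the squared norm of the component of $W^{-1/2}z$ in the $k$-th eigenspace. Given $W$, the $Y_k$ are independent $\chi^2_{M_k}$ variables. Hence $E_0=\sum_kY_k\sim\chi^2_M$ is independent of $Y/E_0\sim\mathrm{Dirichlet}(\alpha+c)$.

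The law $\mathrm{Dirichlet}(\alpha+c)$ is the posterior of $\omega$ given $c$. Averaging over $c$ therefore gives $Y/E_0\sim\mathrm{Dirichlet}(\alpha)$. So the density of $Y$ on the positive orthant is proportional to
$$Y_1^{\beta}\,E_0^{M/2-d-\beta}\,e^{-E_0/2}. \tag{22}$$

*Step 3: what the run reveals.* Applying a fixed orthogonal matrix to $z,Wz,\dots,W^iz$ does not change their joint law with $Y$. Given their Gram matrix, these vectors are therefore independent of $Y$. The entries of the Gram matrix are the moments
$$m_j=z^TW^{j-1}z=\sum_kY_k\lambda_k^j,\qquad 1\le j\le d-1 .$$
The linear map $Y\mapsto(m,E_0)$ is invertible. By (20),
$$Y=Y^\circ+(E_0-M)\ell,$$
where $Y^\circ$ is a function of $m$ with $\sum_kY^\circ_k=M$.

Let $\mathcal G$ be the event $\{\min_kY_k^\circ\ge Md^{-3}\}$, which is determined by $m$. Each coordinate of a $\mathrm{Dirichlet}(\alpha)$ vector is below $s$ with probability at most $ds$. Thus $\min_kY_k/E_0\ge4d^{-3}$ with probability at least $1-4/d$. By (21),
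$$|E_0-M|\sum_k|\ell_k|=O_P(M^{1-\epsilon}).$$
Since $d$ is of order $\log M$, we conclude that $\mathbb P(\mathcal G)\to1$.

Fix $R>0$ and let $\mathcal H=\{|E_0-M|\le R\sqrt{2M}\}$. For $m\in\mathcal G$ and every $E_0$ in this window, $Y_k=(1+o(1))Y_k^\circ>0$ uniformly. Condition on $m\in\mathcal G$ and on $\mathcal H$. By (22), the density of $(E_0-M)/\sqrt{2M}$ then converges uniformly to that of a standard normal truncated to $[-R,R]$. If $V_R$ is the variance of this truncated normal, we obtain, uniformly on $\mathcal G$,
$$\operatorname{Var}(E_0\mid m,\mathcal H)=(V_R+o(1))\,2M. \tag{23}$$

*Step 4: the gain is large on $\mathcal G$.* By (F3), $\rho_i$ minimizes $\sum_kY_k\rho(\lambda_k)^2$. By (20), replacing $Y$ by $Y^\circ$ only adds a constant to this objective. Comparison with the normalized Chebyshev polynomial of degree $i$ gives
$$\sum_kY_k^\circ\rho_i(\lambda_k)^2\le4Me^{-2i\psi(0)} .$$
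On $\mathcal G$, it follows that $\max_k|\rho_i(\lambda_k)|\le2d^{3/2}e^{-i\psi(0)}$.

In the angular variable of $[1,\kappa]$, every point is within $\pi/(4i+2)$ of a node. Bernstein's inequality for trigonometric polynomials of degree $i$ therefore gives
$$\max_{[1,\kappa]}|\rho_i|\le\frac{\max_k|\rho_i(\lambda_k)|}{1-\pi/4}\le10d^{3/2}e^{-i\psi(0)}.$$
A polynomial of degree $i$ bounded by $1$ on $[1,\kappa]$ is bounded by $e^{i\psi(h)}$ at any $h<1$. Also $\psi(0)-\psi(h)\ge h/\sqrt\kappa$ for $h\in(0,1)$. Hence
$$\rho_i(h)\le10d^{3/2}e^{-ih/\sqrt\kappa}.$$
On the other hand, all Ritz values are at least $1$, so $\log\rho_i(h)\ge-hL_i/(1-h)$. Taking $h=i^{-1/2}$ gives, uniformly on $\mathcal G$,
$$L_i\ge(1-o(1))\,\frac{i}{\sqrt\kappa}. \tag{24}$$

*Step 5: the risk.* Since $\bar\nu_i=\mathbb E[\nu_i\mid W,z]$, we have $\mathbb E(T_i-\nu_i)^2\ge\mathbb E(T_i-\bar\nu_i)^2$. By (8),
$$\bar\nu_i=\hat\nu_i+L_i(E_0-M)/N,$$
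where $\hat\nu_i$ and $L_i$ are functions of $m$. Restrict the expectation to $\mathcal G\cap\mathcal H$. By the conditional independence in Step 3, together with (23) and (24),
$$\mathbb E(T_i-\nu_i)^2\ge\mathbb P(\mathcal G\cap\mathcal H)\,(V_R-o(1))\,\frac{i^2}{\kappa}\,\frac{2M}{N^2}$$
for every run estimator. Let $N\to\infty$ and then $R\to\infty$:
$$\liminf_{N\to\infty}\frac{N R_N}{\sqrt{2M}\log M}\ge\frac{\frac12-\epsilon}{2\sqrt\kappa\,\psi(0)} .$$
Finally, $\sqrt\kappa\,\psi(0)=\sqrt\kappa\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\to2$ as $\kappa\to\infty$. Letting also $\epsilon\to0$ gives the constant $\frac18$. ∎

## Appendix D

Within CG-VAMP, the input of CG is only approximately Gaussian, and we have no continuity estimate for CG that is uniform in the spectrum. The following lemma avoids the need for one. It holds simultaneously for all filters with few oscillations and all small perturbations of the input.

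**Lemma 1.** *Let $g_1,\dots,g_M,\zeta_1,\dots,\zeta_M$ be independent centered Gaussians, with $\operatorname{Var}g_j=1$ and $\operatorname{Var}\zeta_j\le K$. For every $\eta>0$ there is $\epsilon=\epsilon(\eta,K)>0$ such that, with probability tending to one,*
$$\Big|\sum_jf_jg_j'\zeta_j\Big|\le\eta M$$
*for all $f,g'\in\mathbb R^M$ satisfying the following conditions:*

- *$\|g'-g\|\le\epsilon\sqrt M$;*
- *$\sum_j(f_jg_j')^2\le4M$;*
- *the sequence $f$ consists of at most $\epsilon M$ monotone runs.*

*Proof.* Constants $C$ depend only on $K$. Fix $H\ge1$ and an integer $k$, and let $\epsilon\le1/H$. Split the indices into consecutive blocks of length $k$, the last possibly shorter. By the law of large numbers, the following hold with probability tending to one:
$$\#\{j:|g_j|\le H^{-2/3}\}\le H^{-2/3}M,$$
$$\sum_j(\zeta_j^2+\zeta_j^4+g_j^2\zeta_j^2)\le CM,\qquad \sum_{\text{blocks }J}\Big|\sum_{j\in J}g_j\zeta_j\Big|\le\frac{CM}{\sqrt k}.$$
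The rest of the argument is deterministic.

Let $B=\{j:|f_j|>H\}$. Then $\|g'_B\|\le2\sqrt M/H$, so $\|g_B\|\le3\sqrt M/H$. At most $9H^{-2/3}M$ indices in $B$ can therefore have $|g_j|>H^{-2/3}$, and so $|B|\le10H^{-2/3}M$. The contribution of $B$ to the sum is at most
$$2\sqrt M\,\|\zeta_B\|\le2\sqrt M\Big(|B|\sum_j\zeta_j^4\Big)^{1/4}\le CH^{-1/6}M .$$

Let $f^*$ equal $f$ outside $B$ and $0$ on $B$. Replacing $g'$ by $g$ in $\sum_jf_j^*g_j'\zeta_j$ changes the sum by at most $CH\epsilon M$.

The total variation of $f^*$ is at most $4H$ within each run and $2H$ between runs, hence at most $6H\epsilon M$ in all. Let $\bar f$ be constant on each block, equal to the first value of $f^*$ there. The oscillation of $f^*$ on a block is at most $2H$, so $\|f^*-\bar f\|^2\le12kH^2\epsilon M$. Consequently
$$\Big|\sum_jf_j^*g_j\zeta_j\Big|\le\frac{CHM}{\sqrt k}+CH\sqrt{k\epsilon}\,M.$$

The total is at most $CM\big(H^{-1/6}+Hk^{-1/2}+H\epsilon+H\sqrt{k\epsilon}\big)$. Choose $H$ large, then $k$ large, and then $\epsilon$ small. ∎

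## Appendix E

We prove Theorem 5. CG commutes with orthogonal changes of basis, so we may take $U=I$, with ordered singular values $\sigma_1,\dots,\sigma_M$. If a run ceases to be regular, we set all subsequent error vectors to zero. All $o_P$ and $O_P$ statements below are made on the event that the run is regular up to the iteration concerned.

Let $q_t=x^t_{B\to A}-x$ and $h_t=x^t_{A\to B}-x$. Put $\tilde q_t=V^Tq_t$ and $\tilde h_t=V^Th_t$. At iteration $t$,
$$z=w-S\tilde q_t,\qquad \tilde h_t=\tilde q_t-S^T\mu/\hat\gamma_A^t. \tag{25}$$
The matrix $\Phi$ does not involve $V$. The run therefore depends on $V$ only through the alternating evaluations $q_t\mapsto V^Tq_t$ and $\tilde h_t\mapsto V\tilde h_t$.

*Conditioning.* We use the following property of Haar matrices [3], [4]. Suppose that the values of $V$ and $V^T$ on finitely many adaptively chosen vectors have been revealed. Given this history, $V$ restricts to a Haar isometry between the orthogonal complements of the revealed subspaces.

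Apply Gram–Schmidt to $q_0,h_0,q_1,h_1,\dots$ to obtain $e_0,e_0',e_1,e_1',\dots$. If $q_t$ adds no new direction, choose $e_t$ orthogonal to its predecessors by a fixed measurable rule. If $h_t$ adds none, choose $V^Te_t'$ by such a rule.

Given the history, $V^Te_t$ and $e_t'$ are each uniform on the unit sphere of a subspace of bounded codimension. Each is thus the normalized projection of a fresh Gaussian vector. On an enlarged probability space we obtain independent vectors $\tilde\xi_t,\xi_t\sim\mathcal N(0,I_N)$, independent of $w$, with
$$\|\sqrt N\,V^Te_t-\tilde\xi_t\|=O_P(1),\qquad \|\sqrt N\,e_t'-\xi_t\|=O_P(1). \tag{26}$$

We prove the following two statements by induction.

- **(a$_t$)** $q_t^T\xi_\tau=o_P(N)$ for $\tau<t$, and $\|q_t\|^2/N=\hat v^t_{B\to A}+o_P(1)$.
- **(b$_t$)** $\tilde h_t^T\tilde\xi_\tau=o_P(N)$ for $\tau\le t$, and $\|h_t\|^2/N=\hat v^t_{A\to B}+o_P(1)$.

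Statement (a$_0$) is part of Assumption 1.

*Block A: (a$_t$) implies (b$_t$).* Write $\hat v=\hat v^t_{B\to A}$. By (a$_t$) and (26), the components of $q_t$ along $e_0',\dots,e_{t-1}'$ are $o_P(\sqrt N)$. Hence, with an error measured in norm,
$$\tilde q_t=\sum_{\tau\le t}c_\tau\tilde\xi_\tau+o_P(\sqrt N),\qquad \|c\|^2=\hat v. \tag{27}$$
The vector $c$ is random, but lies in the compact set $\{1/K\le\|c\|^2\le K\}$. Take a finite $\epsilon'$-net of this set. For a net point $\bar c$, a fixed $\tau\le t$, and $j\le M$, define
$$\bar\omega_j=(v_w+\|\bar c\|^2\sigma_j^2)^{1/2},\qquad g_j=\frac{w_j-\sigma_j\sum_{\tau'}\bar c_{\tau'}\tilde\xi_{\tau',j}}{\bar\omega_j},\qquad \zeta_j=\frac{\sigma_j}{\bar\omega_j}\tilde\xi_{\tau,j}+\bar c_\tau\frac{\sigma_j^2}{\bar\omega_j^2}g_j .$$
Then $\operatorname{Var}g_j=1$, $\operatorname{Cov}(g_j,\zeta_j)=0$ and $\operatorname{Var}\zeta_j\le\sigma_j^2/\bar\omega_j^2\le K$. Thus Lemma 1 applies at all net points simultaneously.

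For the actual CG run, put
$$\omega_j=(v_w+\hat v\sigma_j^2)^{1/2},\qquad g_j'=z_j/\omega_j,\qquad f_j=1-\rho_{i_t}(\omega_j^2).$$
The $j$-th entries of $u$ and $\mu$ are $g_j'/\omega_j$ and $f_jg_j'/\omega_j$. By (F2),
$$\sum_j(f_jg_j')^2=\|\mu\|_W^2\le E_0=\|g'\|^2 .$$
The sequence $f$ has at most $i_{\max}+1=o(M)$ monotone runs, because $\rho_{i_t}$ has degree at most $i_{\max}$ and the $\omega_j$ are ordered.

Let $\bar c$ be a net point nearest to $c$. Uniformly in $j$,
$$\omega_j/\bar\omega_j=1+O(\epsilon'),\qquad \sigma_j/\omega_j\le\sqrt K.$$
Here and below the constants depend only on $K$, $t$ and $\delta$. By (27), with probability tending to one, $\|g'-g\|=O(\epsilon'\sqrt N)$ and
$$\frac{\sigma_j}{\omega_j}\tilde\xi_{\tau,j}=\zeta_j-c_\tau\frac{\sigma_j^2}{\omega_j^2}g_j'+\Delta_j,\qquad \|\Delta\|=O(\epsilon'\sqrt N).$$
Multiply by $f_jg_j'$ and sum over $j$. For any $\eta>0$, Lemma 1 bounds the first sum on the right by $\eta M$, once $\epsilon'$ is small enough. Since $\eta$ and $\epsilon'$ can be taken arbitrarily small,
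$$\tilde\xi_\tau^TS^T\mu=-c_\tau\,u^T\Phi\mu+o_P(N),\qquad E_0=M+o_P(N). \tag{28}$$

Now $\hat v\,u^T\Phi\mu=z^T\mu-v_wu^T\mu=N(s_{i_t}-\bar\nu_{i_t})$. The deterministic bound (15) and the second part of (28) give $\tilde\nu_{i_t}-\bar\nu_{i_t}=o_P(1)$. For the estimator (5) with bounded gain, the same follows from (8). In both cases
$$\hat\gamma_A^t=-u^T\Phi\mu/N+o_P(1).$$
Combining this with (25), (27) and (28) gives
$$\tilde h_t^T\tilde\xi_\tau/N=c_\tau-c_\tau+o_P(1)=o_P(1).$$

Also $\|S^T\mu\|^2\le\|\mu\|_W^2/\hat v=O_P(N)$, so $\|h_t\|=O_P(\sqrt N)$. By (27), $h_t^Tq_t=o_P(N)$. Expanding $\|h_t-q_t\|^2$ in (2) completes the proof of (b$_t$).

*Block B: (b$_t$) implies (a$_{t+1}$).* By (b$_t$) and (26), the components of $h_t$ along $e_0,\dots,e_t$ are $o_P(\sqrt N)$. Hence
$$h_t=\sum_{\tau\le t}c'_\tau\xi_\tau+o_P(\sqrt N),\qquad \|c'\|^2=\hat v^t_{A\to B}. \tag{29}$$
First let $c'$ be deterministic, and put $X=x+\sum_\tau c_\tau'\xi_\tau$. Gaussian integration by parts gives
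$$\mathbb E\,\xi_\tau^Tg_B(X,\|c'\|^2)=c_\tau'\,\mathbb E\,\nabla\cdot g_B(X,\|c'\|^2).$$
By Assumption 2 and the Gaussian Poincaré inequality, the three variables $\xi_\tau^Tg_B/N$, $\nabla\cdot g_B/N$ and $\varphi(X)$ have variance $O(1/N)$. They are Lipschitz in $c'$ with constants that are bounded in probability, and their means are Lipschitz too. A finite net therefore makes their concentration uniform over $1/K\le\|c'\|^2\le K$.

We may now insert the random $c'$ from (29). This gives
$$\varphi(x^t_{A\to B})=\bar\varphi(\hat v^t_{A\to B})+o_P(1)$$
and
$$\xi_\tau^Tg_B(x^t_{A\to B},\hat v^t_{A\to B})/N=c_\tau'\,\hat\gamma_B^{t+1}+o_P(1).$$
Since $\xi_\tau^Tx=o_P(N)$ and $\xi_\tau^Th_t/N=c_\tau'+o_P(1)$, the update (3) yields $q_{t+1}^T\xi_\tau=o_P(N)$ for $\tau\le t$.

By Assumption 2 and regularity, $\|q_{t+1}\|=O_P(\sqrt N)$. Then (29) gives $q_{t+1}^Th_t=o_P(N)$. Expanding $\|q_{t+1}-h_t\|^2$ in (3) proves (a$_{t+1}$).

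The induction is complete, and all three limits of Theorem 5 were obtained in its course. ∎
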